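# A mean-field game of market-takers trading with each other: a sharp threshold for market freezes

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the mean-field game of Baldacci, Bergault, and Possamaï, strategic market-takers are filled at an exogenous intensity. We ask whether they keep trading when they are each other's only counterparties. We assume exponential pairwise intensities, private finite-state irreducible Markov signals, and no uniform cap on the quotes. When the mean inventory is an integer strictly within the risk limits, for instance when everybody starts flat, there is a critical matching intensity, determined by a finite system of equations. Below it, the total volume of every equilibrium is bounded uniformly in the horizon. Above it, the volume of every equilibrium grows linearly. The threshold is positive however strongly the traders disagree, and it increases with the volatility and with the speed of the signal.

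## 1 Introduction

A trader who buys an asset in order to resell it relies on somebody else being willing to buy later. If he expects few buyers, he asks for a large discount before taking a position, and so becomes a poor counterparty himself. One may therefore ask whether inventory-averse traders can sustain a market without outside help.

Inventory models of market-making usually leave this question aside. In Ho and Stoll [19] and Avellaneda and Stoikov [2], a dealer's quotes are filled at an exogenous intensity. Guéant, Lehalle, and Fernandez-Tapia [18] added risk limits and linearised the problem for exponential intensities. In recent games between dealers, such as those of Boyce and Neuman [4] and Cohen and Priya [8], the flow still comes from outside customers. Baldacci, Bergault, and Possamaï [3] made the customers strategic, using a mean-field game of controls in the spirit of Cardaliaguet and Lehalle [6]. Each of their market-takers observes a private signal, manages an inventory, and posts his own bid and ask prices.

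The model of [3] contains two intensities. The market-maker trades at a rate $\Lambda(x,y)$ which depends on the quotes of both sides. A market-taker may trade with any participant, but his rate $\Lambda^m(x)$ depends on his own quote only. *What happens if the market-takers must find their counterparties among themselves, through the two-sided intensity $\Lambda$?*

Bilateral trade between inventory holders is central to the search models of Duffie, Gârleanu, and Pedersen [11] and Afonso and Lagos [1], where agents meet at a given rate and bargain. The idea that trading encourages trading goes back to Diamond [9]. Market breakdowns have been derived from adverse selection by Glosten and Milgrom [15], from high trading frequency by Gayduk and Nadtochiy [14], and from a maximal viable spread by Feys [12]. None of these three mechanisms is present here. Phase transitions also occur in other mean-field games, such as the Kuramoto game of Carmona, Cormier, and Soner [7].

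The closest mathematical work comes from physics. Without signals, the stationary version of our game is the mean-field equation for the rotor form of the Bose–Hubbard model, and a frozen market corresponds to the Mott insulator of Fisher, Weichman, Grinstein, and Fisher [13]. Bru and Dorlas [5] solved the infinite-range Bose–Hubbard model rigorously, and Dorlas, Pastur, and Zagrebnov [10] added static disorder. The role of integer densities, and the value of the stationary threshold for absent or motionless signals, are familiar from that literature. Its methods concern thermodynamic equilibrium and rest on a linear operator. With a moving signal our HJB equation is no longer linearised by an exponential change of variable, and we must control all time-dependent Nash equilibria.

Our main result gives a critical value $A_c$ of the matching intensity $A$, for any irreducible finite-state signal. Suppose that the mean inventory is an integer strictly within the risk limits. If $A<A_c$, trading in every equilibrium is exponentially concentrated near the opening and the close. If $A>A_c$, every equilibrium trades at a positive average rate on every sufficiently long interval. The proof needs neither uniqueness nor Lasry–Lions monotonicity. We then show that signals lower the threshold, and that faster signals lower it less. For symmetric data and symmetric equilibria, the value of a market-maker of negligible size undergoes the same transition. In the symmetric stationary regime we also compute the response to a small amount of outside liquidity. We are not aware of earlier results of this kind for a quoting game.

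Section 2 motivates the model with finitely many players, and Section 3 defines the mean-field game. Section 4 states the main results, and Section 5 studies the role of the parameters. The proofs are in the appendices.

**Notations:** We write $\llbracket m,n\rrbracket:=[m,n]\cap\mathbb Z$. On a finite set, $\langle\cdot,\cdot\rangle$ is the Euclidean product, operations on functions are pointwise, and a function is identified with a diagonal matrix when it is added to a matrix. The transpose of $K$ is $K^*$. We set $\nabla^\pm w(q):=w(q\pm1)-w(q)$. The positive constants $c$ and $C$ may change from line to line.

## 2 Some motivation: several market-takers facing each other

This section is informal and is not used in the proofs. Consider $N$ market-takers and a reference price $S$ with volatility $\sigma$. The $i$-th one bids $S-\delta^{i,b}$ and asks $S+\delta^{i,a}$. Provided that their risk limits allow it, he buys one unit from the $j$-th one at rate $\Lambda(\delta^{i,b},\delta^{j,a})/N$, where, as in [3],
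$$\Lambda(x,y):=A\exp\Big(-\frac k\sigma(x+y)\Big).$$

Each party is filled at his own quote. To balance the accounts, one may suppose that each trading opportunity carries a match-specific benefit of either sign, and that benefits exceeding $x$ arrive at rate $Ae^{-kx/\sigma}/N$. A platform collects the benefit and executes the trade when the benefit covers both offsets.

Since every purchase is a sale, total inventory is constant and the permanent impact term of [3] vanishes. As $N\to\infty$, a player sees the others only through the averages of $e^{-k\delta^b/\sigma}$ and $e^{-k\delta^a/\sigma}$. We thus average intensities, whereas [3] averages quotes. This is what conserves inventory.

## 3 The mean-field problem

### 3.1 Probabilistic framework

Fix positive constants $T,A,k,\sigma,\gamma$ and an integer $\tilde q\ge1$, and let $\mathcal Q:=\llbracket-\tilde q,\tilde q\rrbracket$. The signal $(b_t)$ is a Markov chain on a finite set $\mathcal B\subset\mathbb R$, with irreducible generator $K$ and invariant law $\pi$. This covers the bounded random walk of [3]. The case without signal is $\mathcal B=\{0\}$.

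The inventory of the representative market-taker is $q_t=q_0+N^b_t-N^a_t$. Under a reference probability on the canonical space, $(q_0,b_0)$ has law $P_0$, and the counting processes $N^b,N^a$ have intensities $\mathbf 1_{\{q_{t-}<\tilde q\}}$ and $\mathbf 1_{\{q_{t-}>-\tilde q\}}$. The processes $b,N^b,N^a$ have no common jumps. We assume throughout that
$$\bar q:=\langle P_0,q\rangle\ \text{ satisfies }\ |\bar q|\le\tilde q-\tfrac12,\qquad\text{and we set }\ \varepsilon:=\operatorname{dist}(\bar q,\mathbb Z).$$

### 3.2 Admissible controls and changes of measure

A control is a bounded predictable process $\delta=(\delta^b,\delta^a)$. Unlike [3], we do not prescribe the bound, since a fixed cap on the quotes would force trade at a positive rate.

An *environment* is a pair $\ell=(\ell^b,\ell^a)$ of bounded, measurable, non-negative functions of time. Girsanov's theorem provides a probability, with expectation $\mathbb E^{\delta,\ell}$, under which $b$ keeps its generator and $N^b,N^a$ have intensities
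$$\lambda^b_t=A\ell^a_te^{-k\delta^b_t/\sigma}\mathbf 1_{\{q_{t-}<\tilde q\}},\qquad\lambda^a_t=A\ell^b_te^{-k\delta^a_t/\sigma}\mathbf 1_{\{q_{t-}>-\tilde q\}}.$$

### 3.3 Optimisation problems and definition of equilibria

The market-taker maximises the criterion of [3], without the vanishing impact term:
$$\mathbb E^{\delta,\ell}\bigg[\int_0^T\big(\delta^b_t\lambda^b_t+\delta^a_t\lambda^a_t+b_tq_t-\gamma\sigma^2q_t^2\big)\,\mathrm dt\bigg].\tag{3.1}$$

**Definition 3.1.** An *equilibrium* is a pair $(\delta,\ell)$ such that $\delta$ maximises (3.1) and, for almost every $t$,
$$\ell^b_t=\mathbb E^{\delta,\ell}\big[e^{-k\delta^b_t/\sigma}\mathbf 1_{\{q_t<\tilde q\}}\big],\qquad\ell^a_t=\mathbb E^{\delta,\ell}\big[e^{-k\delta^a_t/\sigma}\mathbf 1_{\{q_t>-\tilde q\}}\big].$$
Its *volume* is $F_t:=\mathbb E^{\delta,\ell}[\lambda^b_t]=\mathbb E^{\delta,\ell}[\lambda^a_t]=A\ell^b_t\ell^a_t$.

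As in [3], the market-maker does not affect the market-takers. She starts flat and solves (3.1) in the environment $\ell$, with no signal and with her own parameters $A^0>0$, $\phi>0$, $\tilde q^0\ge1$ in place of $A,\gamma,\tilde q$. We denote her value by $V^0$.

The signal is *symmetric* if $\mathcal B$ and $K$ are invariant under $b\mapsto-b$. The data are symmetric if, in addition, $P_0$ is invariant under $(q,b)\mapsto(-q,-b)$. An equilibrium is symmetric if $\ell^b=\ell^a$.

## 4 The liquidity threshold

### 4.1 The HJB–Fokker–Planck system

Set
$$J:=A/e^2,\qquad g:=\gamma k\sigma,\qquad\beta(b):=kb/\sigma.$$
Given a function $w(t,q,b)$ and non-negative functions $a^\pm_t$, define
$$\eta^\pm:=e^{\nabla^\pm w}\mathbf 1_{\{q\pm1\in\mathcal Q\}},\qquad r^\pm:=a^\pm\eta^\pm,\qquad\mathcal L:=K+r^+\nabla^++r^-\nabla^-.$$
We consider the system
$$-\partial_tw=Kw+\beta q-gq^2+r^++r^-,\qquad w_T=0,\tag{4.1}$$
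$$\partial_tp=\mathcal L^*p,\qquad p_0=P_0,\tag{4.2}$$
$$a^\pm_t=J\langle p_t,\eta^\mp_t\rangle.\tag{4.3}$$

**Proposition 4.1.** *Up to null sets and quotes on a side closed by a risk limit, equilibria correspond to solutions of (4.1)–(4.3), through*
$$\delta^b=\frac\sigma k(1-\nabla^+w),\quad\delta^a=\frac\sigma k(1-\nabla^-w),\quad a^+=\frac{A\ell^a}e,\quad a^-=\frac{A\ell^b}e.$$
*Every solution has $a^\pm>0$, constant mean inventory, and $F=\langle p,r^\pm\rangle=a^+a^-/J$. An equilibrium exists for every $T$, and a symmetric one exists if the data are symmetric.*

### 4.2 The critical intensity

For $\mu\in\mathbb R$ with $|\langle\pi,\beta\rangle+\mu|<g$, let $f^\mu_\pm:\mathcal B\to(0,\infty)$ be the unique solutions of
$$K\log f^\mu_\pm+\frac1{f^\mu_\pm}=g\mp(\beta+\mu).\tag{4.4}$$
We define
$$\chi:=\min_\mu\,\langle\pi,f^\mu_++f^\mu_-\rangle,\qquad A_c:=\frac{e^2}\chi.\tag{4.5}$$
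Appendix A shows that these quantities are well defined. They depend neither on the risk limit nor on the initial law.

Here is the intuition. Suppose that $a^+=a^-=a$ is small. A flat trader opens a long position at a rate close to $a^2f_+$. He then closes it at a rate close to $1/f_+$, conceding whatever discount is needed. Short positions behave similarly, and the multiplier $\mu$ balances the two sides. Liquidity $a$ thus generates a volume close to $\chi a^2$, while a volume $F$ sustains the liquidity $a^2=JF$. Hence $J\chi=A/A_c$ acts as a reproduction number for trades.

### 4.3 Main results

The following theorem is proved in Appendix C.

**Theorem 4.2.** *There are $c,C>0$, depending only on $(A,k,\sigma,\gamma,\tilde q,\mathcal B,K)$, such that the following holds for every $T$, every $P_0$ with $|\bar q|\le\tilde q-\frac12$, and every equilibrium.*

*(i) If $A<A_c$, then*
$$c\,\varepsilon T\le\int_0^TF_t\,\mathrm dt\le C(1+\varepsilon T).$$
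*If moreover $\varepsilon=0$, then*
$$\int_s^{T-s}F_t\,\mathrm dt\le Ce^{-cs},\qquad0\le s\le T/2.$$

*(ii) If $A=A_c$ and $\varepsilon=0$, then $\int_0^TF_t\,\mathrm dt\le C(1+\sqrt T)$.*

*(iii) If $A>A_c$, then*
$$c(t-s)-C\le\int_s^tF_\tau\,\mathrm d\tau\le C(t-s),\qquad0\le s\le t\le T.$$

For an integer mean inventory, the average volume therefore tends to zero as $T\to\infty$ if and only if $A\le A_c$, whichever equilibria are played. For a non-integer mean, the long-run volume below the threshold is of the order of the inventory $\varepsilon$ that cannot be shared equally.

The market-maker inherits the transition, whatever her own parameters.

**Corollary 4.3.** *Assume that the data are symmetric. With constants independent of $T$, every symmetric equilibrium satisfies*
$$V^0\le C\ \text{ if }A<A_c,\qquad V^0\le C(1+\sqrt T)\ \text{ if }A=A_c,\qquad V^0\ge cT-C\ \text{ if }A>A_c.$$

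**Remark 4.4.** The freeze is visible in the quotes. By (C.1) below, $\eta^+\eta^-\le CF$ at the integer inventory nearest to $\bar q$. The bid–ask spread quoted there is thus at least $\frac\sigma k\log(1/F_t)-C$.

**Remark 4.5.** We do not claim that the equilibrium is unique, nor that the exponent $1/2$ in (ii) is optimal.

## 5 The role of the parameters

### 5.1 Impact of the signal and of the volatility

We vary the speed of the signal by replacing $K$ with $\lambda K$, $\lambda>0$.

**Proposition 5.1.** *(i) We have $0<A_c\le e^2\gamma k\sigma/2$, with equality on the right if and only if $\mathcal B$ is a singleton.*

*(ii) If $\mathcal B$ is not a singleton, then $A_c$ is strictly increasing in $\lambda$, and tends to $e^2\gamma k\sigma/2$ as $\lambda\to\infty$.*

*(iii) If $\max\mathcal B-\min\mathcal B<2\gamma\sigma^2$, then*
$$\lim_{\lambda\downarrow0}\chi=\min_{\mu:\ \max|\beta+\mu|<g}\Big\langle\pi,\frac{2g}{g^2-(\beta+\mu)^2}\Big\rangle.$$
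*If $\max\mathcal B-\min\mathcal B>2\gamma\sigma^2$, then $A_c\le Ce^{-c/\lambda}$, with $c,C$ independent of $\lambda$.*

*(iv) $A_c$ is strictly increasing in $\sigma$, with limits $0$ and $\infty$ at the ends of $(0,\infty)$.*

For integer mean inventory, each $A$ thus has a critical volatility above which the market freezes. Speeding up the signal can also freeze it. This points in the same direction as the numerical finding of [3], in the original model, that a faster signal lowers the market-maker's value.

As an example, let the signal switch between $\pm b_1$ at rate $\lambda$. By symmetry and convexity, the minimum in (4.5) is at $\mu=0$. Substituting $1/f_+(\pm b_1)=g(1\mp\tanh\xi)$ in (4.4) gives
$$A_c=\frac{e^2\gamma k\sigma}{2\cosh^2\xi},\qquad\text{where }\ 2\lambda\xi+\gamma k\sigma\tanh\xi=\frac{kb_1}\sigma.$$

Trading in lots multiplies $\gamma$ by the lot size. With the parameters of [3] ($\gamma=10^{-4}$, $k=19$, $\sigma=8$, lots of $10$), part (i) gives $A_c<0.57$ per day. The intensities of $70$ to $100$ per day used there are far above this value. The freeze is relevant to assets that trade rarely and in large lots.

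### 5.2 Impact of outside liquidity

We now restore the exogenous intensity $\Lambda^m(x)=A^me^{-kx/\sigma}$ of [3] alongside the pairwise one, and set $h:=A^m/e\ge0$. We work in the stationary regime, where the net flow, and hence the permanent impact, is again zero.

A *symmetric stationary equilibrium* consists of $a>0$, $\rho\in\mathbb R$, a function $w(q,b)$ defined up to a constant, and a probability $p$ such that, with $a^+=a^-=a$,
$$\rho=Kw+\beta q-gq^2+r^++r^-,\qquad\mathcal L^*p=0,\qquad a=h+J\langle p,\eta^\pm\rangle.\tag{5.1}$$
Its volume is $F=\langle p,r^\pm\rangle$.

**Theorem 5.2.** *Assume that the signal is symmetric. There is $\zeta>0$, independent of $A$ and $h$, with the following properties.*

*(i) For $h=0$, a symmetric stationary equilibrium exists if and only if $A>A_c$. It is unique for $A$ close enough to $A_c$, and*
$$F\sim\frac\chi\zeta\Big(\frac A{A_c}-1\Big)\quad\text{as }A\downarrow A_c.$$

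*(ii) For fixed $A\le A_c$ and small enough $h>0$, there is a unique symmetric stationary equilibrium. As $h\downarrow0$,*
$$F\sim\frac{\chi h^2}{(1-A/A_c)^2}\ \text{ if }A<A_c,\qquad F\sim\chi\Big(\frac h\zeta\Big)^{2/3}\ \text{ if }A=A_c.$$

Mutual trading therefore multiplies the volume generated by a thin outside market by $(1-A/A_c)^{-2}$.

## 6 Conclusion

When the market-takers of [3] trade only with each other, liquidity sustains itself precisely above the threshold (4.5). This holds across all finite-horizon equilibria. Private signals help, especially when they are persistent, but they never remove the threshold.

The proofs rely on exponential intensities and on a single lot size. We have not treated common noise, market-makers of positive total mass, or the convergence of the $N$-player game.

## Appendix A. Preliminary results

We use three elementary facts. First, $(v-K)^{-1}$ has positive entries whenever $v>0$. Second, $\log x\le x-1$ gives
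$$\varphi\,K\log\varphi\le K\varphi\qquad\text{for }\varphi>0.\tag{A.1}$$
Third, a maximum of finitely many Lipschitz functions of time has, almost everywhere, the derivative of any function attaining it.

The next equation is of Kazdan–Warner type; see Grigor'yan, Lin, and Yang [17] for graph Laplacians.

**Lemma A.1.** *Let $\varrho>0$ and $v$ be functions on $\mathcal B$ with $\bar v:=\langle\pi,v\rangle>0$. Then $Kz+\varrho e^{-z}=v$ has a unique solution. Each $z(b)$ is smooth and convex in $v$, with negative partial derivatives. If $\varrho=1$, then*
$$\min v\le e^{-z}\le\max v,\qquad\langle\pi,e^z\rangle\ge1/\bar v,\tag{A.2}$$
*and the last inequality is an equality if and only if $v$ is constant.*

*Proof.* Let $K\varphi=v-\bar v$. The vector field $z\mapsto Kz+\varrho e^{-z}-v$ points inwards on the boundary of the box
$$\varphi+\log\frac{\min(\varrho e^{-\varphi})}{\bar v}\le z\le\varphi+\log\frac{\max(\varrho e^{-\varphi})}{\bar v},\tag{A.3}$$
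so it has a zero in the box by Brouwer's theorem. The difference of two solutions cannot have a positive maximum, which gives uniqueness.

The implicit function theorem gives smoothness. Along a line in $v$,
$$(\varrho e^{-z}-K)z'=-v',\qquad(\varrho e^{-z}-K)z''=\varrho e^{-z}(z')^2,$$
which gives monotonicity and convexity. For (A.2), evaluate the equation at the extrema of $z$, and apply Jensen's inequality to $\langle\pi,e^{-z}\rangle=\bar v$. ∎

The function minimised in (4.5) is therefore smooth and convex, and it tends to infinity at both ends of its interval. Its minimum is attained.

In the rest of this appendix, and in Step 2 of Appendix B, $\mathcal Q$ may be any finite integer interval containing $-1,0,1$, and $\beta$ any function on $\mathcal B$. Let $Q:=\max_{\mathcal Q}|q|$ and $L:=Q(\max\beta-\min\beta)$. Let $\vartheta(b,b')$ be the expected meeting time of two independent copies of the signal started at $b$ and $b'$. Denote by $\mathcal C$ the set of functions $w(q,b)$ which are concave in $q$ and satisfy
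$$w(q,b)-w(q,b')\le L\vartheta(b,b').$$
This set contains $0$ and is stable under the addition of multiples of $q$.

**Lemma A.2.** *For bounded measurable $a^\pm\ge0$, the equation in (4.1) with a terminal datum in $\mathcal C$ has a unique solution, which stays in $\mathcal C$. In particular, $\eta^+$ is non-increasing and $\eta^-$ is non-decreasing in $q$, and*
$$|Kw|\le C,\qquad\eta^\pm(t,q,b)\le C\eta^\pm(t,q,b'),\tag{A.4}$$
*with $C$ independent of $a^\pm$ and of the horizon.*

*Proof.* The right-hand side of (4.1) is at most $C+a^++a^-$ at a maximum of $w_t$, and at least $-C$ at a minimum. There is thus no blow-up. The slope $u:=\nabla^+w$ satisfies
$$-\partial_tu(q)=Ku(q)+\beta-g(2q+1)+[r^+(q+1)-r^+(q)]+[r^-(q+1)-r^-(q)].\tag{A.5}$$

Suppose that $u(q',b)-u(q,b)$ attains a positive maximum over $q\le q'$ and $b$. Then $q<q'$, and $u(\cdot,b)$ has a local minimum at $q$ and a local maximum at $q'$. Both brackets in (A.5) are non-negative at $q$ and non-positive at $q'$, including at the risk limits. Hence
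$$-\partial_t\big(u(q',b)-u(q,b)\big)\le-2g(q'-q)<0,$$
and concavity is preserved backwards in time.

Next, suppose that $Z:=w(q,b)-w(q,b')-L\vartheta(b,b')$ attains a positive maximum over $(q,b,b')$. Then $b\ne b'$, and maximality in $q$ gives $r^\pm(q,b)\le r^\pm(q,b')$. The generator of the two copies maps $\vartheta$ to $-1$ off the diagonal, so maximality in $(b,b')$ gives $Kw(q,b)-Kw(q,b')\le-L$. Thus $-\partial_tZ\le-L+(\beta(b)-\beta(b'))q\le0$. ∎

## Appendix B. Proof of Proposition 4.1

*Step 1: verification.* In an equilibrium, the expected buying and selling intensities coincide, so the mean inventory remains $\bar q$. As $|\bar q|<\tilde q$, both $\ell^b$ and $\ell^a$ are positive almost everywhere.

Define $a^\pm$ as in the statement, solve (4.1), and put $W:=\sigma w/k$. The function
$$x\longmapsto A\ell^ae^{-kx/\sigma}(x+\nabla^+W)$$
has the unique maximiser $\sigma/k-\nabla^+W$ and the maximum $\sigma r^+/k$. The ask side is similar. By Itô's formula, (3.1) equals $\langle P_0,W_0\rangle$ minus the expected integral of the shortfalls from these maxima. The maximisers are bounded, so a control is optimal exactly when it agrees with them almost everywhere on the open sides.

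The law of $(q_t,b_t)$ then solves (4.2), and Definition 3.1 becomes (4.3). The converse follows from the same computation. By (4.3), the $a^\pm$ are continuous and positive, and $w,p$ are $C^1$ in time.

*Step 2: an a priori bound.* Suppose that (4.1)–(4.2) hold with $0\le a^\pm\le J\langle p,\eta^\mp\rangle$. At a maximum of $u_t$, the first bracket in (A.5) is non-positive, and the second is at most $a^-e^{-\max u}\le J$. Arguing likewise at a minimum, we obtain
$$|\nabla^+w_t|\le C(T-t).\tag{B.1}$$

*Step 3: fixed point.* For $(a^+,a^-)\in C([0,T])^2$, solve (4.1)–(4.2) with coefficients $|a^\pm|$, and let $\Psi(a^+,a^-)$ be the right-hand side of (4.3). The map $\Psi$ is continuous. It is compact, because it sends bounded sets to bounded equi-Lipschitz sets. By (B.1), the fixed points of $\theta\Psi$, $\theta\in[0,1]$, are bounded by $Je^{CT}$. Schaefer's theorem gives a fixed point of $\Psi$. For symmetric data, the same argument applies on the invariant subspace $\{a^+=a^-\}$. ∎

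## Appendix C. Proof of Theorem 4.2

Steps 1 and 2 are preliminary, Steps 3 to 6 prove (i) and (ii), and Steps 7 and 8 prove (iii).

*Step 1: reductions.* Choose an integer $n$ with $|n|<\tilde q$ and $|\bar q-n|=\varepsilon$, and replace $q$ by $q-n$. This adds a constant to $\beta$, and adds a function of $b$ alone to the running reward. The latter is removed by subtracting from $w$ a function of $(t,b)$, which does not change $r^\pm$.

Next, the transformation
$$(w,p,a^\pm)\longmapsto\big(w+\mu(T-t)q,\ p,\ a^\pm e^{\mp\mu(T-t)}\big)$$
maps solutions for $\beta$ to solutions for $\beta+\mu$, and preserves $r^\pm$. Adding a constant to $\beta$ does not change $\chi$.

We may therefore assume that $\{-1,0,1\}\subset\mathcal Q$, that $|\bar q|=\varepsilon\le\frac12$, and that the minimum in (4.5) is attained at $\mu=0$. We write $f_\pm:=f^0_\pm$ and
$$a^\pm=ae^{\pm y},\qquad\text{so that}\qquad a^2=JF.$$
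The law $\pi_t$ of $b_t$ satisfies $\max|\pi_t-\pi|\le Ce^{-ct}$. We omit the arguments $t$ and $b$ when no confusion can arise.

*Step 2: pointwise bounds.* Let $M_t:=\langle p_t,|q|\rangle$. We claim that
$$F\le C,\qquad\varepsilon\le M\le CF,\qquad r^\pm(t,0,b)\le CF_t.\tag{C.1}$$

As for the potential games of Gomes, Mohr, and Souza [16], the system is Hamiltonian. Indeed, $\dot p=\partial_w\mathcal H$ and $\dot w=-\partial_p\mathcal H$ for
$$\mathcal H(p,w):=J\langle p,\eta^+\rangle\langle p,\eta^-\rangle+\langle p,Kw+\beta q-gq^2\rangle.$$
Thus $\mathcal H$ is constant in time. Its first term is $F$, its second is bounded by (A.4), and $F_T\le J$. Hence $F\le C$.

Since $\frac12\le\langle p,1-q\rangle\le(Q+1)\,p(q\le0)$, we have $p(q\le0)\ge c$. For any fixed $b$, Lemma A.2 then gives
$$\langle p,\eta^+\rangle\ge c\,\eta^+(0,b),\qquad\langle p,\eta^-\rangle\ge c\,p(q\ge1)\,\eta^-(1,b).$$
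Multiplying the first inequality by $a^+$ yields $r^+(0,b)\le CF$. Multiplying the two together and using $\eta^+(0,b)\eta^-(1,b)=1$ yields $p(q\ge1)\le CF$. The other side is symmetric, and (C.1) follows.

The first inequality, its counterpart on the other side, and (B.1) also give $ce^{-CT}\le a^\pm\le Je^{CT}$. Hence
$$|y|\le C(1+T).\tag{C.2}$$

*Step 3: opening and closing trades.* Let
$$O:=\big\langle p,\ r^+\mathbf 1_{\{q\ge0\}}+r^-\mathbf 1_{\{q\le0\}}\big\rangle,\qquad I:=2F-O$$
be the rates of the trades which increase and decrease $|q|$. Since $\dot M=O-I$,
$$O=F+\dot M/2,\qquad I=F-\dot M/2.$$
Put $R_t:=\langle\pi_t,r^+(t,0,\cdot)+r^-(t,0,\cdot)\rangle$. The monotonicity of $r^\pm$ in $q$ gives
$$R-O\ge\sum_{q<0,\,b}p(q,b)r^+(0,b)+\sum_{q>0,\,b}p(q,b)r^-(0,b)\ge0.$$
If $\varepsilon=0$, both $p(q<0)$ and $p(q>0)$ are at least $M/(2Q)$, and (A.4) gives $R-O\ge cMR\ge cMO$.

With $\iota:=\mathbf 1_{\{\varepsilon=0\}}$, we thus have $(1+c\iota M)(F+\dot M/2)\le R$. Fix $0\le s\le t\le T$. Integrating and using (C.1),
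$$\int_s^t(1+c\iota M)F\le\int_s^tR+CF_s.\tag{C.3}$$

*Step 4: removing the asymmetry.* Let $\hat w$ solve the HJB equation on $[s,t]$ with both coefficients equal to $a$, and with $\hat w_t=w_t+y_tq\in\mathcal C$. Define $\hat\eta^\pm$, $\hat r^\pm$ and $\hat R$ accordingly, and set $D:=\hat w-w$. Then
$$\hat r^\pm=r^\pm\exp(\nabla^\pm D\mp y),$$
and in particular $\hat r^\pm=r^\pm$ at time $t$. Using $e^x\ge1+x$ and the equality of purchases and sales,
$$\frac{\mathrm d}{\mathrm d\tau}\langle p,D\rangle=\sum_\pm\langle p,\ r^\pm\nabla^\pm D+r^\pm-\hat r^\pm\rangle\le y\,\langle p,r^+-r^-\rangle=0.$$
Hence $\langle p_s,D_s\rangle\ge y_t\bar q$.

The HJB equations at $q=0$ give $\frac{\mathrm d}{\mathrm d\tau}\langle\pi_\tau,D_\tau(0,\cdot)\rangle=R-\hat R$. Since $D_t(0,\cdot)=0$,
$$\int_s^t(R-\hat R)=-\langle\pi_s,D_s(0,\cdot)\rangle\le\big\langle p_s,\ D_s-D_s(0,\cdot)-y_sq\big\rangle+\varepsilon|y_s-y_t|.$$
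For $q>0$, the monotonicity of $r^-$ and $\hat r^-$ gives
$$D(q)-D(0)-yq=\sum_{j=1}^q\log\frac{r^-(j)}{\hat r^-(j)}\le Q\,\frac{r^-(q)}{\hat r^-(1)}=Q\,r^-(q)\,\frac{\hat\eta^+(0)}a.$$
The case $q<0$ is symmetric. Let $X_\tau:=\max_{\pm,b}\hat\eta^\pm(\tau,0,b)$. Since $\langle p,r^\pm\rangle=a^2/J$, we obtain
$$\int_s^tR\le\int_s^t\hat R+Ca_sX_s+\varepsilon|y_s-y_t|.\tag{C.4}$$

*Step 5: a linear bound.* Let $\hat u:=\hat w(1)-\hat w(0)$ and $x:=e^{\hat u}/f_+$. By (A.5), concavity and (4.4),
$$-\partial_\tau\hat u\le K\hat u+\beta-g+ae^{-\hat u}=K\log x+\frac1{f_+}\Big(\frac ax-1\Big).$$
Multiplying by $x$ and using (A.1), we get
$$-\partial_\tau x\le(K-1/f_+)x+a/f_+.$$
At time $t$, (C.1) gives $x_t=r^+(t,0,\cdot)/(a_tf_+)\le Ca_t$.

The matrices $G^\pm_\tau:=\exp(\tau(K-1/f_\pm))$ have non-negative entries and decay exponentially. Moreover,
$$\int_0^\infty G^\pm_\tau(1/f_\pm)\,\mathrm d\tau=(1/f_\pm-K)^{-1}(1/f_\pm)=1.$$
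Duhamel's formula, applied on each side, gives
$$\hat\eta^\pm(\tau,0,\cdot)\le Ca_te^{-c(t-\tau)}+f_\pm\int_\tau^tG^\pm_{\tau'-\tau}(1/f_\pm)\,a_{\tau'}\,\mathrm d\tau'.\tag{C.5}$$
In particular $X\le C$, because $a\le C$.

The kernel $\Gamma(\tau):=\sum_\pm\langle\pi f_\pm,G^\pm_\tau(1/f_\pm)\rangle$ is non-negative and has integral $\chi$. By (C.5),
$$\hat R_\tau\le a_\tau\int_\tau^t\Gamma(\tau'-\tau)a_{\tau'}\,\mathrm d\tau'+Ca_\tau a_te^{-c(t-\tau)}+Ce^{-c\tau},$$
where the last term accounts for $\pi_\tau-\pi$. By Young's convolution inequality, the integral of the first term over $[s,t]$ is at most $\chi\int_s^ta^2=(A/A_c)\int_s^tF$. Combining this with (C.3)–(C.5),
$$\Big(1-\frac A{A_c}\Big)\int_s^tF+c\iota\int_s^tMF\le C\mathcal E+\varepsilon|y_s-y_t|,\tag{C.6}$$
where
$$\mathcal E:=a_s^2+a_t^2+e^{-cs}+\int_s^t\big(a_se^{-c(\tau-s)}+a_te^{-c(t-\tau)}\big)a_\tau\,\mathrm d\tau\le C.$$

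*Step 6: proof of (i) and (ii).* Let $A<A_c$. The two-sided bound in (i) follows from (C.1), (C.2) and (C.6).

Suppose also that $\varepsilon=0$. For every $\theta>0$ we have $\mathcal E\le\theta\int_s^tF+C_\theta(F_s+F_t+e^{-cs})$. Taking $\theta$ small in (C.6) gives
$$\int_s^tF\le C(F_s+F_t+e^{-cs}).$$
Thus $U(s):=\int_s^{T-s}F$ satisfies $U'\le-U/C+e^{-cs}$ and $U(0)\le C$. Grönwall's lemma completes the proof of (i).

Now let $A=A_c$ and $\varepsilon=0$. Then (C.6) gives $\int_0^TMF\le C$. Equation (4.1) at $q=0$, with (A.4) and (C.1), gives $w_0(0,\cdot)\le CT$. By (B.1), $w_0\le CT$ everywhere. Integrating (4.1) shows that $\bar r:=\sum_{q,b}(r^++r^-)$ satisfies $\int_0^T\bar r\le CT$. Since $I\le M\bar r$ and $I\le2F$,
$$\int_0^TF\le C+\int_0^TI\le C+\int_0^T\sqrt{2MF\bar r}\le C(1+\sqrt T)$$
by the Cauchy–Schwarz inequality.

*Step 7: a Lyapunov function.* Let $A>A_c$. The upper bound in (iii) is contained in (C.1). For the lower bound, we construct a function which would blow up in bounded time if the volume stayed small. This is modelled on the Riccati and Prüfer arguments of oscillation theory.

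Define positive vectors on $\mathcal B$ by
$$\alpha_\pm:=\pi f_\pm,\qquad\nu_\pm:=(1/f_\pm-K^*)^{-1}\alpha_\pm,\qquad\omega_\pm:=\nu_\pm/f_\pm.$$
Then $K^*\nu_\pm=\omega_\pm-\alpha_\pm$. Hence $\alpha_\pm$ and $\omega_\pm$ have the same mass, and the four vectors $\alpha_\pm,\omega_\pm$ have total mass $2\chi$.

Differentiating (4.4) gives $\partial_\mu\log f_\pm=\pm(1/f_\pm-K)^{-1}1$, so that $\partial_\mu\langle\pi,f_\pm\rangle=\pm\langle\nu_\pm,1\rangle$. The optimality of $\mu=0$ therefore reads
$$\langle\nu_+,1\rangle=\langle\nu_-,1\rangle.\tag{C.7}$$

Fix $\theta\in(0,1)$ with $\theta J\chi>1$. For $t>0$, irreducibility gives $p_t>0$. Put $u_\pm:=w(\pm1,\cdot)-w(0,\cdot)$ and $n_\pm:=p(\pm1,\cdot)$, and define
$$x_\pm:=\frac{e^{u_\pm}}{a^\mp f_\pm},\qquad z_\pm:=\frac{n_\pm e^{-u_\pm}}{\theta a^\pm\omega_\pm},\qquad\Theta:=\sum_\pm\langle\nu_\pm,\log x_\pm-\log z_\pm\rangle.$$
The terms in $\log a^\pm$ cancel by (C.7). Up to a constant, $\Theta$ is thus equal to $\sum_\pm\langle\nu_\pm,2u_\pm-\log n_\pm\rangle$.

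We treat the long side and drop the subscript $+$; the short side is identical. Equation (4.2) gives
$$\dot n\ge K^*n+p(0)r^+(0)-\big(r^+(1)+r^-(1)\big)n.$$
Together with (A.5) and (C.1), this yields
$$2\dot u-\frac{\dot n}n\le-2(Ku+\beta-g)-\frac{K^*n}n-r^-(1)-\frac{p(0)r^+(0)}n+CF.\tag{C.8}$$
Since $|Ku|\le C$ and $(K^*n/n)(b)\ge K(b,b)$, we have $\dot\Theta\le C$ at all times $t>0$.

*Step 8: proof of (iii).* Call $t$ *good* if $p_t(0,\cdot)\ge\theta\pi$. At all times, the definitions give
$$Ku+\beta-g=K\log x-\frac1f,\qquad r^-(1)=\frac1{fx},\qquad n=\theta a^2\nu xz.$$
At a good time we also have $p(0)r^+(0)\ge\theta a^2\alpha x$. By (A.1),
$$\Big\langle\nu,\frac{K^*n}n\Big\rangle=\Big\langle n,K\frac\nu n\Big\rangle\ge\Big\langle\nu,K\log\frac\nu n\Big\rangle=-\langle\omega-\alpha,\log x+\log z\rangle.$$

Let $\psi(x):=1/x+\log x-1\ge0$. Pairing (C.8) with $\nu$ and using $\langle\alpha,1\rangle=\langle\omega,1\rangle$, we find at good times
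$$\begin{aligned}\Big\langle\nu,2\dot u-\frac{\dot n}n\Big\rangle&\le\langle\omega-\alpha,\log z-\log x\rangle+\langle\omega,1-1/x\rangle+\langle\alpha,1-1/z\rangle+CF\\&=\langle\alpha,\log x\rangle+\langle\omega,\log z\rangle-\langle\omega,\psi(x)\rangle-\langle\alpha,\psi(z)\rangle+CF.\end{aligned}\tag{C.9}$$

The transitions between $0$ and $\pm1$ have total rate at most $2F=2a^2/J$. Since $nr^-(1)=\theta a^2\omega z$, this gives, at good times,
$$\sum_\pm\big(\langle\alpha_\pm,x_\pm\rangle+\langle\omega_\pm,z_\pm\rangle\big)\le\frac2{\theta J}.\tag{C.10}$$
By Jensen's inequality,
$$\sum_\pm\big(\langle\alpha_\pm,\log x_\pm\rangle+\langle\omega_\pm,\log z_\pm\rangle\big)\le-2\chi\log(\theta J\chi)<0.$$
By (C.10), $x_\pm$ and $z_\pm$ take values in a fixed interval $(0,C]$. On that interval $\psi(x)\ge c(\log x)^2$, so the terms in $\psi$ sum to at least $c\Theta^2$. Summing (C.9) over both sides, we obtain $c_0>0$ such that
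$$\dot\Theta\le-c_0(1+\Theta^2)+CF\qquad\text{at good times.}$$

Finally, $p_t(0,\cdot)\ge\pi_t-M_t\ge\pi-C(F_t+e^{-ct})$. At a time which is not good, $F_t+e^{-ct}$ is therefore bounded below by a positive constant, while $\dot\Theta\le C$. Consequently, for all $t\in(0,T]$,
$$\frac{\mathrm d}{\mathrm dt}\arctan\Theta_t\le-c_0+C(F_t+e^{-ct}).$$
As the arctangent is bounded, integration gives $c_0(t-s)\le C+C\int_s^tF$. ∎

## Appendix D. Proof of Corollary 4.3

In a symmetric equilibrium, $\varepsilon=0$ and $a^\pm=a\le C$. By Step 1 of Appendix B, $V^0=\sigma w^0_0(0)/k$. Here $w^0$ solves (4.1) without signal, with the risk limit $\tilde q^0$, the penalty $g^0:=\phi k\sigma$, and both coefficients equal to $a^0:=A^0a/A$.

The function $w^0$ is even and concave in $q$, so $x:=e^{w^0(1)-w^0(0)}\le1$. By (4.1) and (A.5),
$$w^0_0(0)=2\int_0^Ta^0x,\qquad-\dot x=a^0-v\,x,\qquad x_T=1,$$
for a function $v$ with $g^0\le v\le g^0+2a^0\le C$. Hence
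$$\int_t^Te^{-C(\tau-t)}a^0_\tau\,\mathrm d\tau\le x_t\le e^{-g^0(T-t)}+\int_t^Te^{-g^0(\tau-t)}a^0_\tau\,\mathrm d\tau.$$
Young's inequality gives $V^0\le C+C\int_0^TF$, and Theorem 4.2 yields both upper bounds.

If $A>A_c$, Theorem 4.2(iii) provides a length $T_0$ such that $\int F\ge1$ on every subinterval of length $T_0$. Since $a$ is bounded, $\int a^0\ge c$ on such an interval. Each of $\lfloor T/T_0\rfloor$ disjoint intervals of this length contributes at least $e^{-CT_0}(\int a^0)^2\ge c$ to $w^0_0(0)$. ∎

## Appendix E. Proof of Proposition 5.1

*(i)* With $\mu':=\langle\pi,\beta\rangle+\mu$, (A.2) gives
$$\langle\pi,f_+^\mu+f_-^\mu\rangle\ge\frac1{g-\mu'}+\frac1{g+\mu'}\ge\frac2g.$$
Equality holds throughout exactly when $\beta$ is constant and $\mu'=0$.

*(ii)* Let $\lambda Kz+e^{-z}=v$ with $v$ non-constant, so that $z$ is non-constant. The matrix
$$\Pi:=(e^{-z}-\lambda K)^{-1}\operatorname{diag}(e^{-z})$$
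is stochastic, has positive entries, and preserves the measure $m:=\pi e^{-z}$. Differentiating the equation gives $\lambda\partial_\lambda z=\Pi z-z$. By the strict convexity of the exponential,
$$\lambda\partial_\lambda\langle\pi,e^z\rangle=\langle m,e^{2z}(\Pi z-z)\rangle<\tfrac12\langle m,\Pi e^{2z}-e^{2z}\rangle=0.$$
This holds for every $\mu$, so $\chi$ is strictly decreasing in $\lambda$.

In (A.3), $\varphi$ is of order $1/\lambda$, so $e^z\to1/\bar v$ as $\lambda\to\infty$. Taking $\mu'=0$ and using (i), we get $\chi\to2/g$.

*(iii)* In the first case, the interval $\{\mu:\max|\beta+\mu|<g\}$ is non-empty. For $\mu$ in it, (A.2) bounds $\log f^\mu_\pm$ uniformly in $\lambda$, so $f^\mu_\pm\to1/(g\mp(\beta+\mu))$ as $\lambda\downarrow0$. The convex functions minimised in (4.5) thus converge on this interval to a function which is infinite at both ends. Their minima therefore converge.

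In the second case, there is $c>0$ such that, for every admissible $\mu$, one of the right-hand sides $v$ in (4.4) satisfies $v(b)\le-c$ at some $b$. The corresponding solution has $\lambda Kz(b)\le-c$, so $z(b)\ge\min z+c'/\lambda$ for some $c'>0$. By (A.2), $\min z\ge-C$. Hence $\chi\ge ce^{c'/\lambda}$.

*(iv)* Write $\beta+\mu=\theta(b-\langle\pi,b\rangle)+\mu'$, with $\theta=k/\sigma$ and $|\mu'|<g$. By Lemma A.1, $\langle\pi,f_\pm\rangle$ is strictly decreasing in $g$. It is also convex in $\theta$ and minimal at $\theta=0$, hence non-decreasing for $\theta\ge0$. Increasing $\sigma$ increases $g$, decreases $\theta$, and enlarges the range of $\mu'$. Thus $\chi$ strictly decreases.

The limit as $\sigma\downarrow0$ follows from (i). The limit as $\sigma\to\infty$ follows from the first bound in (A.2), with $\mu'=0$. ∎

## Appendix F. Proof of Theorem 5.2

By symmetry and convexity, the minimum in (4.5) is attained at $\mu=0$. We first solve the first two equations of (5.1) for a given $a>0$.

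*Step 1: small $a$.* Put $m:=a^2$ and $w=\tilde w+|q|\log a$. The rates become $me^{\nabla^\pm\tilde w}$ for moves away from $0$, and $e^{\nabla^\pm\tilde w}$ for moves towards $0$. The HJB equation is then analytic in $(m,\rho,\tilde w)$.

At $m=0$ it has a solution with $\rho=0$ and $\tilde w(0,\cdot)=0$. Indeed, Lemma A.1 successively solves
$$K\tilde w(q)+e^{\tilde w(q-1)}e^{-\tilde w(q)}=gq^2-\beta q,\qquad q=1,\dots,\tilde q,$$
and likewise for $q<0$. This solution has $e^{\tilde w(\pm1)}=f_\pm$.

The linearisation in $(\rho,\tilde w)$ is $(\rho',w')\mapsto\mathcal Lw'-\rho'$. It is invertible modulo constants in $w'$ whenever $\mathcal L$ has a single closed class. This is the case at $m=0$, where that class is $\{0\}\times\mathcal B$. The implicit function theorem gives a solution which is analytic in $m$ near $0$. We write $\rho=\mathcal R(m)$.

*Step 2: arbitrary $a$.* Comparing two solutions at the extrema of their difference shows that $\rho$ is unique. By irreducibility, $w$ is then unique up to a constant.

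Evaluating the equation at the extrema of $w$ gives $-C\le\rho\le C+2a$. A bound on $w-\min w$ at one state gives, through the equation, a bound at all neighbouring states. Starting from a minimum, we bound the oscillation of $w$ locally uniformly in $a>0$.

The set of $a>0$ for which a solution exists is therefore closed. It is open by the implicit function theorem and non-empty by Step 1, so it equals $(0,\infty)$. The solution, the invariant law $p$, and $\Phi(a):=F/a^2$ are continuous in $a$.

*Step 3: properties of $\Phi$.* The maximum principle in Lemma A.2 shows that $w$ is concave in $q$, since otherwise it would give $0\le-2g(q'-q)<0$. Put $z_\pm:=\tilde w(\pm1)-\tilde w(0)$. In the notation of Appendix C, stationarity and the equation at $q=0$ give
$$F=O\le R=\rho=m\langle\pi,e^{z_+}+e^{z_-}\rangle.$$
Subtracting the equations at $\pm1$ and $0$,
$$Kz_\pm+e^{-z_\pm}=g\mp\beta+r^+(0)+r^-(0)-r^\pm(\pm1)\ge g\mp\beta+me^{z_\mp}.$$
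By Lemma A.1, $e^{z_\pm}<f_\pm$. Together with $\rho\le C+2a$, this shows that
$$\Phi<\chi\ \text{ on }(0,\infty),\qquad\Phi(a)\to0\ \text{ as }a\to\infty.\tag{F.1}$$

For small $m$, the same lemma gives $e^{z_\pm}\le f_\pm-cm$, so $\mathcal R(m)\le\chi m-cm^2$. Since $\mathcal R'(0)=\chi$, we have $\mathcal R''(0)<0$.

Differentiating the equation in $m$ and integrating against $p$ gives $m\mathcal R'(m)=O=F$. With $\zeta:=-\mathcal R''(0)/\chi>0$, it follows that
$$\Phi(a)=\mathcal R'(a^2)=\chi\big(1-\zeta a^2+O(a^4)\big),\tag{F.2}$$
and this function is analytic in $a^2$ near $0$.

*Step 4: conclusion.* The last equation of (5.1) reads
$$h=a\big(1-J\Phi(a)\big).$$

For $h=0$, (F.1) and (F.2) show that it has a positive solution exactly when $J\chi>1$. As $J\chi\downarrow1$, all positive solutions tend to $0$, near which $\Phi$ is strictly decreasing. The solution is then unique, and $\zeta a^2\sim A/A_c-1$.

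For $J\chi\le1$, the right-hand side is positive and continuous on $(0,\infty)$. It tends to infinity with $a$, and increases strictly from $0$ for small $a$. There is thus a unique solution for small $h>0$. By (F.2), it satisfies $h\sim(1-A/A_c)a$ if $A<A_c$, and $h\sim\zeta a^3$ if $A=A_c$.

In each case $F\sim\chi a^2$, which gives the stated equivalents. ∎

## References

[1] G. Afonso and R. Lagos. Trade dynamics in the market for federal funds. *Econometrica*, 83(1):263–313, 2015.

[2] M. Avellaneda and S. Stoikov. High-frequency trading in a limit order book. *Quantitative Finance*, 8(3):217–224, 2008.

[3] B. Baldacci, P. Bergault, and D. Possamaï. A mean-field game of market-making against strategic traders. arXiv:2203.13053, 2022.

[4] R. Boyce and E. Neuman. Competition in dealer markets with internalisation and externalisation. arXiv:2606.06413, 2026.

[5] J.-B. Bru and T. C. Dorlas. Exact solution of the infinite-range-hopping Bose–Hubbard model. *Journal of Statistical Physics*, 113:177–196, 2003.

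[6] P. Cardaliaguet and C.-A. Lehalle. Mean field game of controls and an application to trade crowding. *Mathematics and Financial Economics*, 12(3):335–363, 2018.

[7] R. Carmona, Q. Cormier, and H. M. Soner. Synchronization in a Kuramoto mean field game. *Communications in Partial Differential Equations*, 48(9), 2023.

[8] A. Cohen and A. Priya. Entropy-regularized finite-state mean field control: regularity and stability. arXiv:2610.24883, 2026.

[9] P. A. Diamond. Aggregate demand management in search equilibrium. *Journal of Political Economy*, 90(5):881–894, 1982.

[10] T. C. Dorlas, L. A. Pastur, and V. A. Zagrebnov. Condensation in a disordered infinite-range hopping Bose–Hubbard model. *Journal of Statistical Physics*, 124(5):1137–1178, 2006.

[11] D. Duffie, N. Gârleanu, and L. H. Pedersen. Over-the-counter markets. *Econometrica*, 73(6):1815–1847, 2005.

[12] F. M. V. Feys. Axiomatic market making. arXiv:2606.09454, 2026.

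[13] M. P. A. Fisher, P. B. Weichman, G. Grinstein, and D. S. Fisher. Boson localization and the superfluid-insulator transition. *Physical Review B*, 40(1):546–570, 1989.

[14] R. Gayduk and S. Nadtochiy. Liquidity effects of trading frequency. *Mathematical Finance*, 28(3), 2018.

[15] L. R. Glosten and P. R. Milgrom. Bid, ask and transaction prices in a specialist market with heterogeneously informed traders. *Journal of Financial Economics*, 14(1):71–100, 1985.

[16] D. A. Gomes, J. Mohr, and R. R. Souza. Continuous time finite state mean field games. *Applied Mathematics and Optimization*, 68(1):99–143, 2013.

[17] A. Grigor'yan, Y. Lin, and Y. Yang. Kazdan–Warner equation on graph. *Calculus of Variations and Partial Differential Equations*, 55, 2016.

[18] O. Guéant, C.-A. Lehalle, and J. Fernandez-Tapia. Dealing with the inventory risk: a solution to the market making problem. *Mathematics and Financial Economics*, 7(4):477–507, 2013.

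[19] T. Ho and H. R. Stoll. Optimal dealer pricing under transactions and return uncertainty. *Journal of Financial Economics*, 9(1):47–73, 1981.
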